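# Optimal exponents of pure dynamic programs for robust b-matchings under consistent selection constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Büsing and Schmitz solve the robust minimum weight perfect $b$-matching problem under consistent selection constraints on series-parallel graphs by dynamic programming. For $k$ scenarios and degree restrictions of at most $B$, their runtime grows like $B^{4k}$ for feasibility and like $B^{6k}$ for optimization with zero-one weights. We determine how far these exponents can be lowered by pure dynamic programs, that is, by fixed recursions of arbitrary monotone operations on two real numbers.

For every fixed $k\ge2$, the optimal exponents in this model are exactly $4k$ and $6k-2$, even if any polynomial factor in the number of edges is allowed. The lower bounds use no complexity assumption. They follow from a general lower bound for monotone real circuits that search for a word of a linear code. Outside the model, fast matrix multiplication lowers the exponents below $2.38k$ and $3.38k$. On the other hand, feasibility on series-parallel graphs is $\mathcal{NP}$-complete for two scenarios if numbers are encoded in binary.

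*Keywords:* robust two-stage, perfect $b$-matching, series-parallel graphs, dynamic programming, monotone real circuits

## 1. Introduction

In robust two-stage optimization, some decisions are taken before the demand is known and the others afterwards. Büsing and Schmitz [9] study this setting for finitely many demand scenarios. Each scenario receives its own solution, and all solutions have to agree on a given set of fixed elements. For minimum weight perfect $b$-matchings, the resulting problem is called RobPM≡.

Their most general algorithm for this problem is a dynamic program (DP) for series-parallel (SP) graphs [9, Theorem 6.3]. For $m$ edges, $k$ scenarios, largest degree restriction $B$, and total edge weight $C$, it takes time

$$\mathcal O\big(m\,(B+1)^{4k}(BC+1)^{2k}\big). \tag{1}$$

Their hardness proofs for SP graphs use large weights and constant degree restrictions, so they say nothing about the dependence on $B$. Moreover, bound (1) is the square of the table size, which suggests that a better recursion could save up to half of the exponent.

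In this paper, we show that a better recursion saves nothing for feasibility and exactly a factor $B^2$ for zero-one weights. We consider *pure* DPs. Their recursion may be tailored to the instance, but it has to remain correct when edges are closed, and it may only apply monotone operations such as minimum, maximum, and addition. The DP of Büsing and Schmitz is of this kind. A pure DP need not follow the decomposition of the graph.

Our contribution has three parts, each for SP graphs and every fixed $k\ge2$. First, we prove that the optimal exponent of $B$ for pure DPs is $4k$ for feasibility and $6k-2$ for optimization with zero-one weights. Second, as the main tool, we prove an essentially tight circuit lower bound for every linear code of constant length over a large prime field whose matroid is round. Third, we consider unrestricted algorithms. We show that feasibility is weakly $\mathcal{NP}$-complete, but that algebraic algorithms beat the exponents of all pure DPs.

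Section 2 reviews related work. Section 3 defines the model and states the main theorem. Section 4 shows how SP graphs carry out arithmetic, and Section 5 proves the lower bound for codes. Section 6 combines the two, and Section 7 concludes.

## 2. Related work

Consistency constraints of this type were introduced for flows by Büsing, Koster, and Schmitz [7, 8]. They prove weak $\mathcal{NP}$-hardness on SP digraphs and give pseudo-polynomial algorithms for constantly many scenarios. Büsing and Schmitz [9] obtain the corresponding results for $b$-matchings. For the related integer two-commodity flow problem, Bodlaender et al. [5] prove $\mathcal{NP}$-completeness at pathwidth 13. We know of no earlier lower bound on the exponents in (1).

Optimality of pseudo-polynomial algorithms has mostly been derived from hypotheses, for example by Abboud et al. [1], Fomin et al. [12], and Bringmann and Slusallek [6]. Recent preprints report refutations of the Exponential Time Hypothesis [17] and of the Hyperclique Hypothesis [11]. We therefore aim at unconditional bounds in a restricted model. Pure DPs are commonly modeled by tropical circuits, see Jukna [15]. Kluk and Nederlof [16] prove lower bounds in that model for connectivity problems on graphs of bounded pathwidth. We use the monotone real circuits of Pudlák [19] and Haken and Cook [14], which permit more operations.

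Our circuit argument combines the sunflower method of Razborov [20] with bottleneck counting in the manner of Haken and Cook [14]. The hard functions generalize the function of Andreev [4], which is based on Reed–Solomon codes. Alon and Boppana [3] sharpened the bounds for that function and proved nearly tight monotone bounds for cliques of fixed size. In a Reed–Solomon code of dimension $d$, any $d$ positions determine the word. The codes needed here lack this property. We replace it by roundness, a notion from matroid theory [18], and construct suitable rejected inputs from the dual code.

A parallel composition in the DP is a Boolean convolution, for which Grinchuk and Sergeev [13] prove a nearly quadratic monotone lower bound. Their bound concerns all outputs of a convolution of arbitrary tables. In our setting there is a single output, and the tables come from a graph that is much smaller than they are.

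## 3. Problem formulation

Throughout, $k\ge2$ is constant and $[n]=\{1,\dots,n\}$. We write $e_1,\dots,e_k$ for the unit vectors of $\mathbb Z^k$, $\mathbf 1$ for their sum, and $\|\cdot\|$ for the maximum norm.

An *SP graph* is a multigraph with two terminals, the origin $o$ and the target $q$. It is a single edge or arises from two SP graphs by a composition. A parallel composition identifies the two origins and the two targets. A series composition identifies the first target with the second origin.

A RobPM≡ *instance* $\mathcal I$ consists of a graph $G=(V,E)$ whose edges are *fixed* or *free*, capacities $u:E\to\mathbb Z_{\ge0}$, weights $c:E\to\mathbb Z_{\ge0}$, and degree restrictions $b:V\to\mathbb Z_{\ge0}^k$. All our graphs are SP graphs. A *solution* is a function $f:E\to\mathbb Z^k$ with

$$0\le f(e)\le u(e)\mathbf 1\ \ (e\in E),\qquad f(e)\in\mathbb Z\mathbf 1\ \ (e\text{ fixed}),\qquad \sum_{e\ni v}f(e)=b(v)\ \ (v\in V).$$

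Its *weight vector* is $\sum_e c(e)f(e)$, and its *weight* is the largest entry of this vector. A *state* is defined like a solution, except that the degree equations at the terminals are dropped. The sums of $f$ at the terminals are its *loads*. We set $m=|E|$, $B=\max_v\|b(v)\|$, and $C=\sum_e c(e)$.

For $\xi\in\{0,1\}^E$, let $\mathcal I[\xi]$ be the instance with capacities $\xi_e u(e)$. We call edge $e$ *open* if $\xi_e=1$ and *closed* otherwise. We consider two Boolean functions of $\xi$:

- $\mathrm{Feas}_{\mathcal I}(\xi)=1$ if and only if $\mathcal I[\xi]$ has a solution;
- $\mathrm{Opt}_{\mathcal I,\beta}(\xi)=1$ if and only if $\mathcal I[\xi]$ has a solution of weight at most $\beta$.

**Definition 3.1 (Pure DP).** *A pure DP, or monotone real circuit, is a sequence of nodes. Each node is a Boolean input or a gate $\varphi(\psi_1,\psi_2)$, where $\psi_1,\psi_2$ are earlier nodes and $\varphi$ is any binary operation on $\mathbb R\cup\{-\infty\}$ that is nondecreasing in both arguments. The last node is the output. The size is the number of gates.*

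The recursion of Büsing and Schmitz does not depend on the capacities, which only need to be tested at single edges. After all labels are negated, it is a pure DP with operations $\max$ and $+$ and a final threshold test. Our main result is the following.

**Theorem 3.1.** *Fix $k\ge2$ and consider RobPM≡ instances with $k$ scenarios on SP graphs.*

*(a) The function $\mathrm{Feas}_{\mathcal I}$ has a pure DP of size $\mathcal O(m(B+1)^{4k})$. For all constants $0\le\alpha<4k$ and $D\ge0$, there are infinitely many instances for which every pure DP for $\mathrm{Feas}_{\mathcal I}$ has size greater than $(B+1)^\alpha m^D$.*

*(b) For zero-one weights, $\mathrm{Opt}_{\mathcal I,\beta}$ has a pure DP of size $\mathcal O(m^{2k-1}(B+1)^{6k-2})$. For all constants $0\le\alpha<6k-2$ and $D\ge0$, there are infinitely many pairs $(\mathcal I,\beta)$ with zero-one weights for which every pure DP for $\mathrm{Opt}_{\mathcal I,\beta}$ has size greater than $(B+1)^\alpha m^D$.*

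The lower bounds are proved in Section 6. The upper bound in (a) is due to [9]. The one in (b) needs only a standard modification of their DP.

**Lemma 3.1.** *On SP graphs, $\mathrm{Opt}_{\mathcal I,\beta}$ has a pure DP of size $\mathcal O(m(B+1)^{4k}(BC+1)^{2k-2})$.*

*Proof.* Let $H$ be one of the $2m-1$ subgraphs in the decomposition of $G$. For $s,t\in\{0,\dots,B\}^k$ and $w\in\{0,\dots,BC\}^{k-1}$, consider the states of $H$ with loads $s,t$ and weights $w$ in the first $k-1$ scenarios. Let $d_H(s,t,w)$ be the negative of their least weight in scenario $k$, or $-\infty$ if there is no such state.

For a single edge $e$, each label is a nondecreasing function of $\xi_e$. For a composition, each label is a maximum of sums of two labels, one from each part. Every pair of labels contributes to at most one such maximum, which gives the size bound. The output tests whether $\max_{w\le(\beta,\dots,\beta)}d_G(b(o),b(q),w)\ge-\beta$. ∎

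Taking $c\equiv0$ and $\beta=0$, or using $C\le m$, gives the two upper bounds of Theorem 3.1.

## 4. Arithmetic in series-parallel graphs

In Section 4.1, we describe SP graphs by relations. In Section 4.2, we show that small SP graphs can generate arbitrary integer vectors.

### 4.1. Notations and definitions

A *gadget* is an SP graph with fixed and free edges, capacities, zero-one weights, and vectors $b(v)\in\mathbb Z^k$ at its nonterminal vertices. The *trace* of a state is the triple of its load at $o$, its load at $q$, and its weight vector.

**Definition 4.1.** *A gadget realizes a relation $R\subseteq(\frac12\mathbb Z^k)^3$ with offsets $\sigma,\tau,\theta\in\mathbb Z^k$ if its set of traces is*

$$\{(\sigma+2x,\ \tau-2y,\ \theta+2g):(x,y,g)\in R\}.$$

We abbreviate $(x,y,0)$ by $(x,y)$. We write $R+R'$ for the Minkowski sum and set

$$R\circ R'=\{(x,z,g+g'):(x,y,g)\in R,\ (y,z,g')\in R'\text{ for some }y\}.$$

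An edge of capacity zero realizes $O=\{(0,0)\}$, which is also our value for an empty sum.

**Lemma 4.1.** *Let two gadgets realize $R$ and $R'$. Their parallel composition realizes $R+R'$. With a suitable degree restriction at the middle vertex, their series composition realizes $R\circ R'$. The first gadget also realizes every half-integral translate of $R$, and with its terminals exchanged it realizes $\{(-y,-x,g):(x,y,g)\in R\}$. All new offsets and degree restrictions depend only on the old offsets and the translation.*

*Proof.* In a parallel composition, traces and offsets add. In a series composition, give the middle vertex the restriction $\tau+\sigma'$. Its degree equation $(\tau-2y)+(\sigma'+2x')=\tau+\sigma'$ says $y=x'$. The new offsets are $\sigma,\tau',\theta+\theta'$. A translation only changes the offsets. Exchanging the terminals gives the loads $\tau+2(-y)$ and $\sigma-2(-x)$. ∎

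To *complete* a gadget to an instance, we set $b(o)=\sigma$ and $b(q)=\tau$. The weight vectors of the solutions are then exactly

$$\theta+2g\qquad\text{with }(0,0,g)\in R. \tag{2}$$

For $v,w,g\in\mathbb Z^k$ and an integer $L\ge1$, we define the *segment*

$$[v,w,g]_L=\{(zv,zw,zg):z\in\{0,1,\dots,L\}\},\qquad [v,w]_L=[v,w,0]_L.$$

For $w\ne0$, we have $[v,w]_L\circ[w,w']_L=[v,w']_L$. Exchanging the terminals and translating by $(Lw,Lv)$ turns a gadget for $[v,w]_L$ into one for $[w,v]_L$.

### 4.2. Complexity

The first lemma moves a number from one scenario to all scenarios. It needs $k\ge2$.

**Lemma 4.2.** *For $\lambda,\mu\in[k]$, the segments $[e_\lambda,0]_L$, $[e_\lambda,\mathbf 1]_L$, and $[e_\lambda,\pm e_\mu]_L$ are realized with $\mathcal O(1)$ edges of weight zero and capacity at most $2L$.*

*Proof.* Let $H=\{0,\frac12,1,\dots,L\}$. A free edge of capacity $2L$ realizes $F=\{(x,-x):x\in H^k\}$ with zero offsets. For every $a\in\mathbb Z^k$, the relation $F_a=\{(-x,x):x\in a+H^k\}$ is a translate of $F$. With $a=-L(\mathbf 1-e_\lambda)$, we obtain

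$$I_\lambda:=F\circ F_a=\{(ze_\lambda,ze_\lambda):z\in H\}.$$

In the same way, two fixed edges in series realize $I_*=\{(z\mathbf 1,z\mathbf 1):z\in H\}$.

The relation $I_\lambda+(I_\lambda\circ F)$ consists of the pairs $((z+z')e_\lambda,(z-z')e_\lambda)$ with $z,z'\in H$. The second entry vanishes exactly if $z=z'$, and then $z+z'$ ranges over the integers from $0$ to $2L$. Hence

$$I_\lambda\circ\big(I_\lambda+(I_\lambda\circ F)\big)\circ O=[e_\lambda,0]_L.$$

By reversal, we also have $[0,e_\mu]_L$. Next,

$$\Big(I_\lambda+\sum_{\mu\ne\lambda}[0,e_\mu]_L\Big)\circ I_*=[e_\lambda,\mathbf 1]_L.$$

Indeed, $I_*$ forces the $k$ parameters of the sum to be equal, and at least one of them is an integer because $k\ge2$. Finally, $[e_\lambda,e_\mu]_L=[e_\lambda,\mathbf 1]_L\circ[\mathbf 1,e_\mu]_L$ and $[e_\lambda,-e_\mu]_L=[e_\lambda,e_\mu]_L\circ F$. ∎

Addition and doubling now produce all segments.

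**Lemma 4.3.** *Let $N=\max\{1,\|v\|,\|w\|,\|g\|\}$. A gadget for $[v,w,g]_L$ with $\mathcal O(1+\log N)$ edges of capacity at most $4LN$ can be constructed in polynomial time. If $g=0$, all its weights are zero.*

*Proof.* We have the identities

$$[e_1,v+v']_L=[e_1,\mathbf 1]_L\circ\Big([e_1,v]_L+\big([e_2,e_1]_L\circ[e_1,v']_L\big)+\sum_{\lambda\ge3}[e_\lambda,0]_L\Big), \tag{3}$$

$$[e_1,2v]_L=[e_1,2e_1]_L\circ[e_1,v]_{2L}. \tag{4}$$

In (3), the first entry of an element of the sum is the vector of its $k$ parameters. The factor $[e_1,\mathbf 1]_L$ forces these parameters to be equal.

We claim that $[e_1,v]_L$ is realized with $\mathcal O(\log(\|v\|+2))$ edges of weight zero and capacity at most $2L\max\{1,\|v\|\}$. For $\|v\|\le2$, this follows from Lemma 4.2 and (3). Otherwise, write $v=2v'+v''$ with $1\le\|v'\|\le\|v\|/2$ and $\|v''\|\le1$. By (3) and (4), one gadget for $[e_1,v']_{2L}$ and $\mathcal O(1)$ further edges of capacity at most $2L$ suffice. The claim follows by induction.

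The case $g=0$ now follows from $[v,w]_L=[v,e_1]_L\circ[e_1,w]_L$. For $g\ne0$, take a free edge of weight one and capacity $4LN$. With all offsets equal to $2LN\mathbf 1$, it realizes

$$W=\{(x,-x,x):x\in\tfrac12\mathbb Z^k,\ \|x\|\le LN\}.$$

Then $[v,g]_L\circ W\circ[-g,w]_L=[v,w,g]_L$. ∎

As a first consequence, the problem is hard on SP graphs even without weights.

**Theorem 4.1.** *For every fixed $k\ge2$, feasibility of RobPM≡ on SP graphs is $\mathcal{NP}$-complete if numbers are encoded in binary.*

*Proof.* A solution is a certificate. Given a partition instance $a_1,\dots,a_n$ with sum $2w$, realize the translate of $\sum_i[a_ie_1,0]_1$ by $(-we_1,0)$ and complete the gadget. By (2), it has a solution if and only if some subset of the numbers sums to $w$. If a degree restriction is negative, there is no solution, and we output a fixed infeasible instance instead. ∎

## 5. List recovery for round codes

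This section does not involve matchings. We define a family of Boolean functions in Section 5.1 and bound the size of their pure DPs in Section 5.2.

### 5.1. Notations and problem definition

Let $p$ be a prime and $\mathcal C\subseteq\mathbb F_p^n$ a linear code. Its *list recovery function* has one input $\xi(i,\nu)$ for each $i\in[n]$ and $\nu\in\mathbb F_p$, and is defined by

$$\mathrm{LR}_{\mathcal C}(\xi)=\bigvee_{x\in\mathcal C}\ \bigwedge_{i\in[n]}\xi(i,x_i).$$

We say that $\xi$ *contains $x$ on* $S\subseteq[n]$ if $\xi(i,x_i)=1$ for all $i\in S$. The input whose ones are exactly the pairs $(i,x_i)$ is denoted by $\chi_x$.

**Definition 5.1.** *A set $S\subseteq[n]$ is determining if no two distinct words of $\mathcal C$ agree on $S$. The code is round if, for every $S$, at least one of $S$ and $[n]\setminus S$ is determining.*

For example, the code $\{x\in\mathbb F_p^3:x_1+x_2+x_3=0\}$ is round.

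### 5.2. Complexity

For a code of dimension $d$, the defining formula has at most $np^d$ gates. For round codes, this exponent is optimal.

**Theorem 5.1.** *Fix $n\ge d\ge2$ and $\eta>0$. For every sufficiently large prime $p$ and every round code $\mathcal C\subseteq\mathbb F_p^n$ of dimension $d$, each pure DP for $\mathrm{LR}_{\mathcal C}$ has size at least $p^{d-\eta}$.*

The proof needs rejected inputs that contain many partial words.

**Lemma 5.1.** *For all integers $n\ge2$ and $s\ge1$, there are constants $c_1,c_2>0$ with the following property. Let $p\ge n$, and let $\mathcal C\subseteq\mathbb F_p^n$ be a nonzero round code. Then there is a random input $\xi$ that always satisfies $\mathrm{LR}_{\mathcal C}(\xi)=0$ and such that the following holds for every non-determining set $S$.*

*(i) For each $x\in\mathcal C$, input $\xi$ contains $x$ on $S$ with probability at least $c_1$.*

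*(ii) If $t$ words differ pairwise at every position of $S$, then the probability that $\xi$ contains none of them on $S$ is at most $c_2t^{-s}$.*

*Proof.* We perform $J=ns$ independent rounds. In each round, choose $z$ uniformly from the dual code $\mathcal C^\perp$. Independently, choose $w\in\mathbb F_p^n$ uniformly subject to $\sum_iw_i=-1$. A pair $(i,\nu)$ *passes* the round if

$$z_i\nu+w_i\in\{0,1,\dots,\lfloor p/n\rfloor-1\},$$

and *fails* otherwise. Set $\xi(i,\nu)=1$ if and only if $(i,\nu)$ fails fewer than $s$ rounds.

For a word $x$, we have $\sum_i(z_ix_i+w_i)=-1$ in every round. If all its pairs passed, this sum would be represented by an integer between $0$ and $p-n$, which is impossible. Thus some pair of $x$ fails in every round, and one of its $n$ pairs fails at least $s$ rounds. Hence $\mathrm{LR}_{\mathcal C}(\xi)=0$.

Let $S$ be non-determining. By roundness, its complement is determining, so no nonzero word is supported on $S$. Equivalently, the projection of $\mathcal C^\perp$ to $\mathbb F_p^S$ is surjective. Moreover, $S\ne[n]$. Therefore, the variables $z_i,w_i$ with $i\in S$ are independent and uniform.

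Say that a word passes a round if all its pairs with positions in $S$ pass. This has probability $(\lfloor p/n\rfloor/p)^{|S|}\ge\pi:=(2n)^{-n}$. Statement (i) follows with $c_1=\pi^J$.

For the words in (ii), the events of passing a given round are pairwise independent. This is because $(z_i\nu+w_i,\,z_i\nu'+w_i)$ is uniform on $\mathbb F_p^2$ for $\nu\ne\nu'$, independently for all $i\in S$.

Let $X_0$ be the set of these words. If at least a fraction $\pi/2$ of $X_{j-1}$ passes round $j$, let $X_j$ consist of those that pass. Otherwise, call round $j$ *bad* and set $X_j=X_{j-1}$. We always have $|X_j|\ge t(\pi/2)^J>0$. Conditional on all earlier rounds, Chebyshev's inequality bounds the probability that round $j$ is bad by

$$\frac{4}{\pi|X_{j-1}|}\le\frac{c_3}{t},\qquad\text{where }c_3=\frac4\pi\Big(\frac2\pi\Big)^J.$$

Hence at least $s$ rounds are bad with probability at most $2^J(c_3/t)^s$. If fewer than $s$ rounds are bad, then $\xi$ contains every word of $X_J$ on $S$. This proves (ii). ∎

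We now assign each word to a gate in such a way that no gate receives many words.

*Proof of Theorem 5.1.* Set $t=\lceil p^{\eta/(2n)}\rceil$ and $s=\lceil2n(2d+1)/\eta\rceil$, so that $t^{-s}\le p^{-2d-1}$. Take the distribution of Lemma 5.1, and let $Y$ initially be its support. Suppose that a pure DP for $\mathrm{LR}_{\mathcal C}$ has size $N<p^{d-\eta}$.

Call a word $x$ *certified* at a node $\psi$ if there is a non-determining set $S$, its *certificate*, such that

$$\psi(\xi)\ge\psi(\chi_x)\quad\text{for every }\xi\in Y\text{ that contains }x\text{ on }S.$$

Certificates remain valid when $Y$ shrinks. Every word $x$ is certified at every input $\xi(i,\nu)$. If $x_i\ne\nu$, take $S=\emptyset$. Otherwise, take $S=\{i\}$, which is non-determining because $d\ge2$.

Call $x$ *critical* at a gate if it is certified at both predecessors but not at the gate itself. Let $T=4^n\,n!\,(3t)^n$.

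*Claim. If more than $T$ words are critical at a gate $\psi=\varphi(\psi_1,\psi_2)$, then one of them becomes certified at $\psi$ after a set of probability at most $2c_2t^{-s}$ is removed from $Y$.*

More than $n!(3t)^n$ of the critical words have the same pair $(S_1,S_2)$ of certificates at $\psi_1$ and $\psi_2$. Regard each word $x$ as the $n$-element set $\{(i,x_i):i\in[n]\}$. The sunflower lemma [10] states that any family of more than $n!(a-1)^n$ sets of size $n$ has $a$ members whose pairwise intersections are all equal. We thus find $3t$ of these words and a set $K\subseteq[n]$ such that the words agree on $K$ and differ pairwise at every other position. In particular, $K$ is non-determining.

For $j\in\{1,2\}$, let $X^{(j)}$ consist of $t$ of these words with the largest values $\psi_j(\chi_x)$. Choose one of the $3t$ words, $x^*$, outside $X^{(1)}\cup X^{(2)}$. Remove from $Y$ every input that, for some $j$, contains no word of $X^{(j)}$ on $S_j\setminus K$. By Lemma 5.1(ii), the removed set has probability at most $2c_2t^{-s}$.

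Let a remaining input $\xi$ contain $x^*$ on $K$. For each $j$, it contains some $x\in X^{(j)}$ on $S_j\setminus K$. Since $x$ and $x^*$ agree on $K$, it contains $x$ on all of $S_j$. Hence

$$\psi_j(\xi)\ge\psi_j(\chi_x)\ge\psi_j(\chi_{x^*}).$$

As $\varphi$ is nondecreasing, $\psi(\xi)\ge\psi(\chi_{x^*})$. So $K$ certifies $x^*$ at $\psi$, which proves the claim.

Apply the claim as long as possible. Each application certifies a new pair of a word and a gate, so there are at most $Np^d\le p^{2d}$ applications. With respect to the original distribution, the total probability removed is at most $2c_2/p$. This is less than $c_1$ for large $p$.

By Lemma 5.1(i), for every word $x$ and every non-determining $S$, some remaining input contains $x$ on $S$. The output is $0$ on that input and $1$ on $\chi_x$. Thus no word is certified at the output. Every word is therefore critical at the first node at which it is not certified. Since each gate now has at most $T$ critical words,

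$$p^d\le NT=\mathcal O\big(p^{d-\eta}\,p^{\eta/2}\big).$$

This is a contradiction for large $p$. ∎

## 6. Robust perfect b-matchings on series-parallel graphs

In Section 6.1, we store vectors over $\mathbb F_p$ in the loads of a gadget. In Section 6.2, we prove the lower bounds of Theorem 3.1. In Section 6.3, we show that they do not extend to unrestricted algorithms.

### 6.1. Notations and encoding

Fix an integer $h\ge1$, set $r=2kh$, and let $p$ be a large prime. Constants in the $\mathcal O$-notation may depend on $k$ and $h$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and set $A=rp^2$ and $M=7pA$.

Let $P_1,\dots,P_{kh}$ be the vectors $M(2p)^ie_\lambda$ with $0\le i<h$ and $\lambda\in[k]$. For $a'\in\mathbb Z^{kh}$, set $\operatorname{enc}(a')=\sum_ja'_jP_j$. Reducing modulo $M$ and then considering the lowest nonzero digit in base $2p$ gives, for integers $t$,

$$\operatorname{enc}(a')+te_1=0,\quad\|a'\|<2p,\quad|t|<M\quad\Longrightarrow\quad a'=0,\ t=0. \tag{5}$$

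We split $a\in\mathbb Z^r$ into halves $a',a''$ and write $\langle a\rangle=(\operatorname{enc}(a'),\operatorname{enc}(a''))$. A gadget *stores* $\mathcal A\subseteq\mathbb F_p^r\times\mathbb Z^k$ if it realizes $\{(\langle a\rangle,g):(a,g)\in\mathcal A\}$. Thus each terminal holds one half of $a$.

Stored sets can be added.

**Lemma 6.1.** *From gadgets storing $\mathcal A$ and $\tilde{\mathcal A}$, we obtain a gadget storing their Minkowski sum in $\mathbb F_p^r\times\mathbb Z^k$. This takes $\mathcal O(\log p)$ further edges of weight zero and capacity $\mathcal O(p^{h+3})$.*

*Proof.* Let $R,\tilde R$ be the realized relations, and let $I=\sum_j[P_j,P_j]_{p-1}$. We realize

$$I\circ\Big(R+\tilde R+\sum_j\big([-pP_j,0]_1+[0,-pP_j]_1\big)\Big)\circ I.$$

The middle relation consists of the triples $(\langle a+\tilde a-pz\rangle,g+\tilde g)$ with $(a,g)\in\mathcal A$, $(\tilde a,\tilde g)\in\tilde{\mathcal A}$, and $z\in\{0,1\}^r$. The entries of $a+\tilde a-pz$ lie between $-p$ and $2p-2$. By (5), the two factors $I$ retain exactly the triples for which all these entries lie in $\{0,\dots,p-1\}$. The bounds follow from Lemma 4.3. ∎

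We can also test a linear form of a stored vector, although its halves lie at different terminals. The space below $M$ carries a partial sum from one terminal to the other.

**Lemma 6.2.** *Let a gadget store $\mathcal A$, and let $\ell\in\mathbb F_p^r$. We can add $\mathcal O(p\log p)$ edges of weight zero and capacity $\mathcal O(p^{h+3})$, among them one switch edge for each $\nu\in\mathbb F_p$, such that the following holds. If exactly the switches of $\Lambda\subseteq\mathbb F_p$ are open, the new gadget stores*

$$\{(a,g)\in\mathcal A:(\ell\cdot a\bmod p)\in\Lambda\}.$$

*Its offsets and degree restrictions do not depend on $\Lambda$.*

*Proof.* A switch is a free edge of capacity two. With zero offsets, it realizes the relation $F$ from the proof of Lemma 4.2 (for $L=1$) if it is open, and $O$ if it is closed. Placed in series between $[0,e_1]_1$ and $[-e_1,w]_1$, it yields $[0,w]_1$ or $O$, respectively, with the same offsets. For the switch of $\nu$, we use $w=-(\nu+2A)e_1$.

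Compose these $p$ gadgets in parallel with $[e_1,e_1]_A$ and $[0,-pe_1]_{rp}$, and translate by $(0,2Ae_1)$. This realizes

$$Z=\{(te_1,(t-\delta)e_1):t\in\{0,\dots,A\},\ \delta\in\Delta\},$$

where

$$\Delta=\Big\{pj-2A+\sum_{\nu\in\Lambda'}(\nu+2A):j\in\{0,\dots,rp\},\ \Lambda'\subseteq\Lambda\Big\}.$$

All elements of $\Delta$ have absolute value at most $4pA$. Those with $\Lambda'=\emptyset$ are negative, and those with $|\Lambda'|\ge2$ are at least $2A$. Hence an integer in $[0,A)$ belongs to $\Delta$ if and only if its residue modulo $p$ belongs to $\Lambda$. The integer $\ell\cdot a$ lies in $[0,A)$ for every $a\in\{0,\dots,p-1\}^r$.

Let $R$ be the relation of the given gadget. We realize

$$\Big(\sum_j[P_j,P_j+\ell'_je_1]_{p-1}\Big)\circ(R+Z)\circ\Big(\sum_j[P_j-\ell''_je_1,P_j]_{p-1}\Big).$$

This relation consists of the triples $(\langle a\rangle,g)$ with $a\in\{0,\dots,p-1\}^r$ for which there are $(\tilde a,g)\in\mathcal A$, $t\in\{0,\dots,A\}$, and $\delta\in\Delta$ satisfying

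$$\operatorname{enc}(a')+(\ell'\cdot a')e_1=\operatorname{enc}(\tilde a')+te_1,$$

$$\operatorname{enc}(\tilde a'')+(t-\delta)e_1=\operatorname{enc}(a'')-(\ell''\cdot a'')e_1.$$

Since $2A+4pA<M$, implication (5) shows that these equations are equivalent to $a=\tilde a$, $t=\ell'\cdot a'$, and $\delta=\ell\cdot a$. Thus the gadget stores the required set. The bounds follow from Lemma 4.3, and independence of $\Lambda$ follows from Lemma 4.1. ∎

### 6.2. Complexity for pure dynamic programs

For $a\in\mathbb F_p^r$, let $\operatorname{ev}(a)\in\mathbb F_p^{2r-1}$ list the values of the polynomial $\sum_ja_jX^{j-1}$ at $1,\dots,2r-1$. Each entry is a linear form in $a$, and any $r$ entries determine $a$.

Let $\rho=0$ for part (a) of Theorem 3.1 and $\rho=(k-1)h$ for part (b). Let $\mathcal W\subseteq\mathbb F_p^r$ be spanned by the first $\rho$ unit vectors. We define

$$\mathcal C=\Big\{\big(\operatorname{ev}(v_i),\operatorname{ev}(w_i),\operatorname{ev}(v_i+w_i)\big)_{i\in[3]}:\ v_i\in\mathbb F_p^r,\ w_i\in\mathcal W,\ \sum_iv_i=\sum_iw_i=0\Big\}.$$

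A word consists of three *groups* of three *blocks*. The code has constant length $n=9(2r-1)$. Its dimension is $d=2(r+\rho)$, which equals $4kh$ in case (a) and $(6k-2)h$ in case (b).

**Lemma 6.3.** *The code $\mathcal C$ is round.*

*Proof.* Color the positions with two colors. In each block, one color occupies at least $r$ positions and determines the block. In each group $i$, one color therefore determines two blocks, and hence $v_i$ and $w_i$. Finally, one color determines two groups in this way. The two linear equations then determine the third group. ∎

It remains to express $\mathrm{LR}_{\mathcal C}$ by an instance whose degree restrictions are about $p^h$.

*Proof of Theorem 3.1.* The upper bounds follow from Lemma 3.1. We prove both lower bounds together.

*Construction.* Let $Q_1,\dots,Q_\rho$ be the vectors $(3p)^i(e_\lambda-e_k)$ with $0\le i<h$ and $\lambda<k$. In case (a), this list is empty. For an integer vector $w$, set $\Gamma(w)=\sum_{j\le\rho}w_jQ_j$. With $\varepsilon_j$ denoting the unit vectors of $\mathbb Z^r$, gadgets for

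$$\sum_{j\le r}[\langle\varepsilon_j\rangle,0]_{p-1}\qquad\text{and}\qquad\sum_{j\le\rho}[\langle\varepsilon_j\rangle,Q_j]_{p-1}$$

store $\mathbb F_p^r\times\{0\}$ and $\{(w,\Gamma(w)):w\in\mathcal W\}$, respectively.

To *test a block* means to apply Lemma 6.2 once for each of its $2r-1$ linear forms. The switches are identified with the inputs of $\mathrm{LR}_{\mathcal C}$ at the corresponding positions.

For each $i\in[3]$, take one copy of each of the two gadgets above. Test the block of $v_i$ on the first and the block of $w_i$ on the second. Add the results by Lemma 6.1 and test the block of $v_i+w_i$ on the sum. Then add the three resulting gadgets by Lemma 6.1. Finally, compose in parallel with $\sum_{j\le\rho}[0,0,-pQ_j]_2$.

The final gadget has $m_0=\mathcal O(p\log p)$ edges and largest capacity $U=\mathcal O(p^{h+3})$. Its offsets and degree restrictions do not depend on the switches.

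*Correctness.* Set the switches according to an input $\xi$ of $\mathrm{LR}_{\mathcal C}$ and leave all other edges open. The realized relation contains $(0,0,g)$ if and only if there are $v_i\in\mathbb F_p^r$, $w_i\in\mathcal W$, and $z\in\{0,1,2\}^\rho$ such that

- $\xi$ contains the nine blocks defined by the $v_i$ and $w_i$,
- $\sum_i(v_i+w_i)=0$ in $\mathbb F_p^r$, and
- $g=\sum_{j\le\rho}(w_{1j}+w_{2j}+w_{3j}-pz_j)\,Q_j$.

The coefficients in the last sum have absolute value less than $3p$, so $g=0$ holds only if they all vanish. A vector $z$ that makes them vanish exists exactly if $\sum_iw_i=0$ in $\mathbb F_p^r$. Furthermore, the entries of $g$ sum to zero, so $g\le0$ is equivalent to $g=0$. Consequently,

$$\mathrm{LR}_{\mathcal C}(\xi)=1\iff\text{the relation contains some }(0,0,g)\text{ with }g\le0. \tag{6}$$

Complete the gadget. If all switches are open, the relation contains $(0,0,0)$. By (2), there is then a solution with weight vector $\theta$. In particular, all degree restrictions and all entries of $\theta$ lie between $0$ and $\beta:=m_0U$.

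In case (a), all weights are zero and $g=0$ always holds. Let $\mathcal I$ be the completed gadget. By (2) and (6), $\mathrm{Feas}_{\mathcal I}$ restricts to $\mathrm{LR}_{\mathcal C}$.

In case (b), we obtain $\mathcal I$ by adding a path of three free edges between the terminals. Its outer edges have capacity and weight zero, and its middle edge has capacity $\beta$ and weight one. Both inner vertices receive the restriction $\beta\mathbf 1-\theta$. The weight vectors of the solutions are now $\beta\mathbf 1+2g$. By (6), $\mathrm{Opt}_{\mathcal I,\beta}$ restricts to $\mathrm{LR}_{\mathcal C}$.

*Size.* Fixing inputs does not increase the size of a pure DP. Let $\kappa=4k$ in case (a) and $\kappa=6k-2$ in case (b). By Lemma 6.3 and Theorem 5.1 with $\eta=1$, every pure DP for our instance has at least $p^{\kappa h-1}$ gates once $p$ is large. For large $p$, we also have $m\le p^2$ and $B+1\le p^{h+5}$, so

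$$(B+1)^\alpha m^D\le p^{\alpha(h+5)+2D}.$$

Since $\alpha<\kappa$, we can choose $h$ with $\kappa h-1>\alpha(h+5)+2D$. Every sufficiently large prime then gives an instance as required. ∎

### 6.3. Complexity for unrestricted algorithms

The restriction to pure DPs in Theorem 3.1 cannot be dropped. We show this by the standard combination of fast convolution and fast matrix multiplication, as used for instance in [6]. Let $\omega<2.372$ be the exponent of matrix multiplication [2].

**Theorem 6.1.** *For fixed $k$ and $\delta>0$, the optimal weight of a RobPM≡ instance on an SP graph can be computed in time $(B+1)^{\omega k+\delta}(BC+1)^k$, and feasibility can be decided in time $(B+1)^{\omega k+\delta}$, both up to a factor polynomial in the binary input length.*

*Proof.* For each subgraph of the decomposition, keep a matrix indexed by the loads $s,t\in\{0,\dots,B\}^k$. Its entry is a polynomial in $k$ variables that has one monomial, with coefficient one, for each weight vector attained by a state with these loads. The degree in each variable is at most $BC$.

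For a series composition at vertex $v$, replace row $s$ of the second matrix by its row $b(v)-s$, or by zero if that index is out of range. Then multiply the two matrices. Kronecker substitution turns the entries into integers with $\mathcal O((BC+1)^k\log(B+C+2))$ bits, so fast matrix and integer multiplication meet the stated bound.

For a parallel composition, regard $s$ and $t$ as exponents of $2k$ further variables. Multiply the two resulting polynomials and discard loads above $B$. This takes time $(B+1)^{2k}(BC+1)^k$ up to logarithmic factors.

After each composition, replace all positive coefficients by one. The entry $(b(o),b(q))$ of the last matrix lists the weight vectors of all solutions. For feasibility, set $c\equiv0$. ∎

## 7. Conclusion

We determined the optimal dependence of pure DPs on the degree restrictions for the RobPM≡ problem on SP graphs with a fixed number $k\ge2$ of scenarios. For feasibility, the exponent $4k$ of Büsing and Schmitz cannot be improved in this model. For zero-one weights, their exponent $6k$ can be lowered to $6k-2$ and no further. Algebraic algorithms reach exponents arbitrarily close to $\omega k$ and $(\omega+1)k$, while a polynomial-time feasibility test would imply $\mathcal P=\mathcal{NP}$.

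Two questions remain open: the optimal exponents for unrestricted algorithms, and the optimal joint dependence of pure DPs on $B$ and large weights.
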